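\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{{\mathbb E}}
\newcommand{\Pb}{{\mathbb P}}
\newcommand{\Err}{{\cal E}}
\newcommand{\Dr}{{\cal D}}
\newcommand{\av}[1]{\langle #1\rangle}
\allowdisplaybreaks

\title{Final Iterate of Constant Step-Size $\varepsilon$-Greedy Q-Learning: Exponential Worst-Case Time to Forget the Initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finite-time bounds for constant step-size Q-learning consist of a noise floor and a geometrically decaying transient. Lee's switching system analysis gives such a bound for the final iterate under a fixed behavior policy, and leaves $\varepsilon$-greedy exploration open. We study how far it carries over, for tabular Q-learning with i.i.d.\ sampled states. A bound with a worst-case floor still holds, but its transient no longer measures how fast the initialization is forgotten. For every step-size $\alpha$, discount factor $\gamma$ and exploration rate $\varepsilon$ in $(0,1)$, we construct two-action problems with $N$ uniformly sampled states on which, with high probability, two runs stay a fixed distance apart and keep different greedy policies for $e^{cN}$ steps. The distance and $c>0$ depend only on $(\alpha,\gamma,\varepsilon)$. This order is optimal: the worst-case time to couple two runs to within a sufficiently small fixed distance is $e^{\Theta(N)}$ for every $\varepsilon\in(0,1)$, whereas it is $O(N\log N)$ for $\varepsilon=1$. A second example has three states, nonuniform sampling and sufficiently small $\alpha$. For $\exp(\alpha^{-1/4})$ steps, its expected error from one initialization is at least $\gamma(1-\varepsilon)/(48(1-\gamma))$ times the error of a run started at the optimal Q-function.
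\end{abstract}

\begin{IEEEkeywords}
Reinforcement learning, Q-learning, $\varepsilon$-greedy exploration, switching system, metastability, lower bound
\end{IEEEkeywords}

\section{Introduction}

Q-learning~\cite{watkins} estimates the optimal Q-function $Q^*$ of a Markov decision problem (MDP) from sampled transitions. With diminishing step-sizes, its iterates $Q_k$ converge to $Q^*$~\cite{tsitsiklis}. With a constant step-size they keep fluctuating, and finite-time analysis asks how large the remaining error is and how soon the initialization stops mattering.

Lee~\cite{lee} addresses both questions by viewing Q-learning as a switching system~\cite{leehuhe}. For i.i.d.\ samples, a fixed behavior policy and any step-size $\alpha\in(0,1)$, he bounds
\[
\Err_k(Q_0):=\E\|Q_k-Q^*\|_\infty
\]
by a floor of order $\sqrt\alpha$ plus terms of orders $\rho^k$ and $k\rho^{k-1}$. Here $\rho=1-\alpha d_{\min}(1-\gamma)$, $\gamma$ is the discount factor, and $d_{\min}$ is the smallest sampling probability of a state-action pair. Remarks~1 and~3 of~\cite{lee} explain that the argument does not cover $\varepsilon$-greedy behavior, because the sampling distribution then switches with $Q_k$. That extension is left open.

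For a fixed behavior policy, the floor can be replaced by the error that the noise creates in a run started at $Q^*$. A standard coupling gives
\begin{equation}
\Err_k(Q_0)\le \Err_k(Q^*)+\varrho_k\|Q_0-Q^*\|_\infty,\label{eq:ideal}
\end{equation}
where $\varrho_k$ decays like $\rho^k$ up to a logarithmic factor in the exponent. Under $\varepsilon$-greedy behavior, the conditional mean of each update still moves toward $Q^*$ at the rate $\rho$, so one might expect~\eqref{eq:ideal} to extend. We show that a bound with a worst-case floor extends (Proposition~\ref{prop:floor}), and that~\eqref{eq:ideal} and fast forgetting do not. The main results concern i.i.d.\ sampled states and are as follows.

\begin{enumerate}
\item Fix any $\alpha,\gamma,\varepsilon\in(0,1)$. There are two-action MDPs with $N$ uniformly sampled states, for arbitrarily large $N$, and initializations $Q_0=Q^*$ and $Q_0'$ such that
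\begin{equation}
\|\E Q_k-\E Q_k'\|_\infty\ge\delta\quad\text{for all }k\le e^{cN}.\label{eq:intro}
\end{equation}
The constants $c,\delta>0$ do not depend on $N$, and $d_{\min}=\varepsilon/(2N)$. With high probability, the two runs also keep different greedy policies throughout (Theorem~\ref{thm:many}). The order $e^{\Theta(N)}$ is optimal for the time needed to couple two runs (Corollary~\ref{cor:order}).

\item Fix $\gamma,\varepsilon\in(0,1)$ and let $\alpha$ be sufficiently small. There is a three-state MDP with nonuniform sampling on which
\[
\Err_k(Q_0')\ge\frac{\gamma(1-\varepsilon)}{48(1-\gamma)}\max_{j\le k}\Err_j(Q^*)
\]
for some $Q_0'$ and all $k\le\exp(\alpha^{-1/4})$ (Theorem~\ref{thm:three}).
\end{enumerate}

Both examples use an action that occasionally pays a large reward. If the action is normally greedy, it is sampled at a constant rate and its estimate is unbiased. If it is normally not greedy, a lucky reward makes it greedy, so the reward is forgotten at a faster sampling rate than the one at which it was found. The estimate is then biased downward. We feed this bias back through the bootstrap target so that it keeps the action from being greedy. The result is two self-sustaining phases.

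\paragraph*{Related Works}
For fixed behavior policies, \cite{li,peng} give sample complexities with the sharp dependence on $1-\gamma$, and \cite{leejsr,leesign} refine the switching system bounds. The closest result on forgetting is due to Zhang and Xie~\cite{zhangxie}. They prove geometric convergence to a unique stationary law for a fixed behavior policy and a small constant step-size. For policies that mix a uniform and a softmax rule, \cite{nanda,singh} bound the distance to $Q^*$ but do not compare runs with different initializations.

Known failures of $\varepsilon$-greedy Q-learning rely on exponentially poor coverage~\cite{jin}, infinite state spaces~\cite{ayesta}, or function approximation~\cite{gopalan}. Our examples have none of these features. The downward bias of adaptively sampled estimates is the hot stove effect of Denrell and March~\cite{denrell}. Banchio and Mantegazza~\cite{banchio} show that unequal update rates create additional steady states when several Q-learners interact. Our first example is analogous to the slow mixing of mean-field spin systems~\cite{llp}. To our knowledge, exponentially long-lived phases have not been established before for a single tabular Q-learner with a constant step-size and uniform coverage of the states.

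\section{Preliminaries}

\subsection{Notation}
Logarithms are natural, $x^+:=\max\{x,0\}$, and $H:=1/(1-\gamma)$. The history before the $k$th sample is ${\cal F}_k$. The drift of an adapted process $\Phi$ is $\Dr\Phi:=\E[\Phi_{k+1}-\Phi_k\mid{\cal F}_k]$. We drop the time index when all quantities are evaluated at time $k$.

\subsection{Markov decision problem}
An MDP has finite state and action sets ${\cal S}$ and ${\cal A}$, transition probabilities $P(s,a,s')$, and a deterministic reward $r(s,a,s')$. Put $N:=|{\cal S}|$ and $M:=|{\cal S}\times{\cal A}|$. For a table $Q$, let $V(s):=\max_aQ(s,a)$. The Bellman operator ${\cal T}$ is a $\gamma$-contraction in $\|\cdot\|_\infty$ with fixed point $Q^*$.

At time $k$, a state $s_k\sim p$ is drawn independently of the past. Then $a_k\sim\beta_k(\cdot|s_k)$ and $s_k'\sim P(s_k,a_k,\cdot)$ are drawn, and $r_k:=r(s_k,a_k,s_k')$. Only the sampled entry changes:
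\[
Q_{k+1}(s_k,a_k)=(1-\alpha)Q_k(s_k,a_k)+\alpha\{r_k+\gamma V_k(s_k')\}.
\]
The behavior policy $\beta_k$ is ${\cal F}_k$-measurable. The \emph{$\varepsilon$-greedy} policy picks a uniform action with probability $\varepsilon$. Otherwise it picks a maximizer of $Q_k(s_k,\cdot)$, with ties broken in a fixed order. The \emph{$\varepsilon$-softmax} policy with temperature $\tau$ replaces the maximizer by an action drawn with probability proportional to $\exp(Q_k(s_k,a)/\tau)$.

In~\cite{lee}, $p$ is the stationary distribution of the fixed behavior policy. Since our policy changes over time, we treat $p$ as a given sampling distribution, as in~\cite{leejsr}.

\subsection{Switching system}
For a fixed behavior policy, \cite[Proposition~2]{lee} bounds $Q_k-Q^*$ from below by the lower comparison system $x_{k+1}=Ax_k+\alpha w_k$, where $x_0=Q_0-Q^*$, $\|A\|_\infty\le\rho$ and $\E w_k=0$. Taking expectations gives, entrywise,
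\begin{equation}
\E Q_k-Q^*\ge-\rho^k\|Q_0-Q^*\|_\infty.\label{eq:lower}
\end{equation}
Under $\varepsilon$-greedy behavior the matrix $A$ depends on $Q_k$, and this step is no longer available.

\subsection{Assumptions and definitions}
\begin{assumption}\label{as:bounded}
We have $\alpha,\gamma\in(0,1)$, $|r|\le1$ and $\|Q_0\|_\infty\le H$.
\end{assumption}
\begin{assumption}\label{as:explore}
There is $d_{\min}>0$ with $p(s)\beta_k(a|s)\ge d_{\min}$ for all $s$, $a$ and $k$.
\end{assumption}

By induction, $\|Q_k\|_\infty\le H$ for all $k$. The initial tables in Theorems~\ref{thm:many} and~\ref{thm:three} also satisfy the stronger condition $\|Q_0\|_\infty\le1$ used in~\cite{lee}.

\begin{definition}
Let $t_0:=\lceil\log(2M)/d_{\min}\rceil$ and
\[
\varrho_k:=\bigl(1-\alpha(1-\gamma)/2\bigr)^{\lfloor k/t_0\rfloor}.
\]
For two runs on one probability space, the \emph{meeting time} is $T_\delta:=\min\{k:\|Q_k-Q_k'\|_\infty\le\delta\}$.
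\end{definition}

The next lemma is a form of Hajek's drift estimate~\cite{hajek}. Its proof is in the Appendix.

\begin{lemma}\label{lem:drift}
Let $\sigma$ be a stopping time, and let $h,\mu,\Sigma,J>0$ with $J\le h/2$. Suppose that $\Phi$ is adapted, $\Phi_0\le\ell$, and the following hold on $\{k<\sigma\}$:
\begin{enumerate}
\item $|\Phi_{k+1}-\Phi_k|\le J$ and $\E[(\Phi_{k+1}-\Phi_k)^2\mid{\cal F}_k]\le\Sigma$;
\item $\Dr\Phi\le-\mu$ whenever $\Phi_k>\ell$.
\end{enumerate}
Then, with $\lambda:=\min\{1/J,\mu/\Sigma\}$ and any $T\ge1$,
\[
\Pb\Bigl[\max_{k\le\min\{\sigma,T\}}\Phi_k\ge\ell+h\Bigr]\le Te^{-\lambda h/2}.
\]
\end{lemma}

\section{Finite-time Analysis of the Dependence on the Initialization}

We first record three upper bounds, which use standard arguments. We then introduce one family of MDPs and analyze it in two regimes.

\subsection{Upper bounds}

\begin{lemma}\label{lem:sweep}
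Let $x_k\ge0$ be tables that change only at the sampled pair $i$, where
\[
x_{k+1}(i)\le(1-\alpha)x_k(i)+\alpha\gamma\|x_k\|_\infty.
\]
Then $\|x_k\|_\infty$ shrinks by the factor $1-\alpha(1-\gamma)$ over any interval in which every pair is sampled. Moreover, $\|x_k\|_\infty\le\Lambda_k\|x_0\|_\infty$, where $\Lambda_k$ depends only on the sampled pairs and $\E\Lambda_k\le\varrho_k$.
\end{lemma}
\begin{proof}
The norm is nonincreasing. Once an entry has been updated in an interval, it stays below $1-\alpha(1-\gamma)$ times the norm at the start of that interval. This proves the first claim. Conditionally on the past, a block of $t_0$ steps misses some pair with probability at most $M(1-d_{\min})^{t_0}\le1/2$. Take $\Lambda_k=(1-\alpha(1-\gamma))^j$, where $j$ counts the blocks, among the first $\lfloor k/t_0\rfloor$, that miss no pair.
\end{proof}

\begin{proposition}\label{prop:fixed}
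For a fixed behavior policy, two runs driven by the same samples satisfy $\E\|Q_k-Q_k'\|_\infty\le\varrho_k\|Q_0-Q_0'\|_\infty$. In particular,~\eqref{eq:ideal} holds.
\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:sweep} to $x_k=|Q_k-Q_k'|$. For~\eqref{eq:ideal}, take $Q_0'=Q^*$ and use the triangle inequality.
\end{proof}

A bound of the type proved in~\cite{lee} holds for adaptive policies as well. The proof, given in the Appendix, combines the noise decomposition of~\cite{tsitsiklis} with concentration on the visit clock of each pair; see also~\cite{qu,peng}. We do not optimize the dependence on $H$.

\begin{proposition}\label{prop:floor}
Under Assumptions~\ref{as:bounded} and~\ref{as:explore}, for all integers $k\ge0$ and $T\ge1$,
\[
\Err_k(Q_0)\le H^2\sqrt{2\alpha\log(2MT)}+2H\varrho_{\min\{k,T\}}.
\]
\end{proposition}

The coupling in Proposition~\ref{prop:fixed} breaks down when the two runs have different greedy actions. It can be repaired at an exponential cost.

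\begin{proposition}\label{prop:meet}
Let $p$ be uniform, $\delta\in(0,1)$, and $j_0:=\lceil\alpha^{-1}H\log(2H/\delta)\rceil$. Under $\varepsilon$-greedy behavior with $\varepsilon\in(0,1]$, any two runs can be coupled so that
\[
\E T_\delta\le Mj_0(e/\varepsilon)^{Mj_0}.
\]
If $\varepsilon=1$, they can be coupled so that $\E T_\delta\le2j_0\lceil M\log(2M)\rceil$.
\end{proposition}
\begin{proof}
Use the same state $s_k$ in both runs. With probability $\varepsilon$, let both take the same uniform action and see the same next state. Otherwise, let each take its own greedy action. A block of $M$ steps consists of shared samples covering all pairs with probability $M!(\varepsilon/M)^M\ge(\varepsilon/e)^M$. By Lemma~\ref{lem:sweep}, $j_0$ consecutive such blocks reduce the distance from at most $2H$ to at most $\delta$. Disjoint groups of $Mj_0$ steps succeed independently, which gives the first bound. If $\varepsilon=1$, all samples are shared and $d_{\min}=1/M$. On average, at most $2j_0$ blocks of length $t_0$ are then needed to obtain $j_0$ blocks that miss no pair.
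\end{proof}

\subsection{A ring of gates and relays}

From now on, $\varepsilon\in(0,1)$ and ${\cal A}=\{1,2\}$. Define
\[
\beta_+:=1-\frac\varepsilon2,\quad \beta_-:=\frac\varepsilon2,\quad
\kappa:=\frac{\beta_+}{\beta_-},\quad \theta:=1-\frac1\kappa .
\]
Note that $1-\varepsilon\le\theta<1$.

The MDP has integer parameters $n,m\ge1$ and real parameters $0<b\le\eta\le1/3$. Its states form layers $L_0,\ldots,L_{m+1}$ of $n$ states each. A move to a layer always means a move to a uniformly chosen state of that layer.
\begin{itemize}
\item A state in $L_j$, $j\ge1$, is a \emph{relay}. Both actions move to $L_{j-1}$. Action~1 pays $0$ and action~2 pays $-3H$.
\item A state in $L_0$ is a \emph{gate}. With probability $1-\eta$, action~1 moves to $L_m$ and pays $-\eta$. With probability $\eta$, it moves to $L_{m+1}$ and pays $1-\eta$; we call this transition \emph{lucky}. Action~2 moves to $L_{m+1}$ and pays $-\eta-b$.
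\end{itemize}
The state chain is irreducible and aperiodic under any policy with full support. Action~1 has mean reward zero and is the unique optimal action at every state. Thus $Q^*(s,1)=0$, while $Q^*(s,2)$ equals $-\eta-b$ at gates and $-3H$ at relays.

We work in these units during the proofs. In the two theorems, the rewards and the initial tables are divided by $4H$. This scales every iterate by the same factor, and it gives $|r|\le1$ and $\|Q_0\|_\infty\le1$.

Call the gate entries and the action-1 relay entries the \emph{main} entries. We always start with main entries in $[-H,H]$ and the other entries equal to $-3H$. By induction, the main entries stay in $[-H,H]$ and the others stay in $[-4H,-2H]$. Hence action~1 is always greedy at a relay, and $V(s)=Q(s,1)$ there.

At a gate, we write
\[
Q(s,1)=-\eta+Z+B_1,\qquad Q(s,2)=-\eta-b+B_2,
\]
where $Z$, $B_1$ and $B_2$ depend on $s$. When $(s,i)$ is sampled,
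\[
B_i\leftarrow(1-\alpha)B_i+\alpha\gamma V(s'),
\]
and when $i=1$ we also have
\[
Z\leftarrow(1-\alpha)Z+\alpha\mathbf 1\{\text{lucky}\}.
\]
We start with $Z\in[0,1]$ and $|B_i|\le H$, and these bounds persist. The advantage of action~1 and the value of the gate are
\begin{align}
\Gamma&:=Q(s,1)-Q(s,2)=Z+B_1-B_2+b,\label{eq:adv}\\
V&=-\eta+\max\{Z+B_1,\,B_2-b\}.\label{eq:value}
\end{align}
We write $\beta$ for the current probability of action~1 at a gate. For $\nu\in(0,1)$, subadditivity of $t\mapsto t^\nu$ and the inequality $(1-\alpha)^\nu\le1-\nu\alpha$ show that an update of $Z$ satisfies
\begin{equation}
Z_{\rm new}^\nu\le(1-\nu\alpha)Z^\nu+\mathbf 1\{\text{lucky}\}.\label{eq:power}
\end{equation}

The index $\phi\in\{0,1\}$ will label the two phases. In phase $0$, action~1 is greedy at most gates and $Z$ averages about $\eta$. In phase $1$, it is not greedy at most gates and $Z$ averages about $\eta/\kappa$. The deficit $\theta\eta$ travels through the relays. It reaches action~1 after $m+1$ discountings and action~2 after $m+2$, so it lowers action~1 more.

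\subsection{Analysis with many states}

Fix $\alpha,\gamma,\varepsilon\in(0,1)$, and let $p$ be uniform on the $N=(m+2)n$ states. Set
\[
\vartheta:=\frac{\alpha}{2-\alpha},\qquad \zeta:=\frac{\theta^2}{2^{15}\kappa H^2}.
\]
Given $\eta$, let $m$ be the least positive integer with $\max\{\vartheta,\gamma\}^m\le\eta^3$, and put
\[
b:=\tfrac12\gamma^{m+1}(1-\gamma)\theta\eta,\qquad \nu:=1/\log(4/b).
\]
Since $1/\nu=O(\log(1/\eta))$ as $\eta\to0$, we can fix $\eta$ so small that
\begin{equation}
\eta\le\frac{\zeta^2}{14H^2},\qquad \frac{6\kappa\eta}{\nu\alpha}\le\frac{\zeta}{16}.\label{eq:eta}
\end{equation}
It follows that $4H^2\eta^{-2}\vartheta^m\le\zeta^2$ and $\gamma^m\le\zeta/32$. None of these parameters depends on $n$. In this subsection, ``constant'' means independent of $n$.

Fix a phase $\phi$ and define the reference values $q_j:=-\phi\theta\eta\gamma^j$. We use the normalized deviations
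\begin{align*}
x(s)&:=\frac{V(s)-q_j}{\gamma^j\eta}\quad(s\in L_j),\\
y_i(s)&:=\frac{B_i(s)-q_{m+i}}{\gamma^{m+i}\eta}\quad(s\in L_0,\ i=1,2).
\end{align*}
Let $\av{\cdot}_j$ denote the average over $L_j$, and put $u_j:=\av{x}_j$ and $v_j:=\av{x^2}_j$. We always have $v_0\le4H^2\eta^{-2}$.

The initial table of phase $\phi$ has $x=0$ at the relays and $y_1=y_2=0$ at the gates. If $\phi=0$, we set $Z=\eta$ at every gate, so that the table is $Q^*$. If $\phi=1$, we set $Z=1$ at $\lfloor n\eta/\kappa\rfloor$ gates and $Z=0$ at the others.

Let $\sigma$ be the first time at which one of the following conditions fails, where $1\le j\le m+1$ and $i=1,2$:
\begin{enumerate}
\item[(C1)] $|\av{Z}_0-\eta-q_0|<\zeta\eta/2$;
\item[(C2)] $|u_j|<(1+\frac{j}{m+1})\zeta$;
\item[(C3)] $v_j<4H^2\eta^{-2}\vartheta^j+5\zeta^2$;
\item[(C4)] $\av{y_i^2}_0<8\kappa\zeta^2$;
\item[(C5)] if $\phi=1$, then $\av{Z^\nu}_0<2\kappa\eta/(\nu\alpha)$.
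\end{enumerate}
Call a gate \emph{regular} if $\phi=0$ and $\Gamma\ge b/2$, or if $\phi=1$ and $\Gamma\le-b/2$.

\begin{lemma}\label{lem:static}
Before time $\sigma$, the fraction of irregular gates is at most $\zeta/8$. Moreover,
\[
\av{|B_1|+|B_2|}_0\le\zeta\eta/8,\qquad |u_0|\le\zeta.
\]
\end{lemma}
\begin{proof}
Since $q_{m+1}-q_{m+2}=-2\phi b$, equation~\eqref{eq:adv} becomes
\[
\Gamma=Z+(1-2\phi)b+U,\qquad U:=\frac{2Hb}{\theta}(y_1-\gamma y_2).
\]
An irregular gate therefore has $|U|>b/4$, or else $\phi=1$ and $Z>b/4$. By (C4),
\[
\av{(U/b)^2}_0\le128\kappa H^2\zeta^2/\theta^2=\zeta/256.
\]
So $|U|>b/4$ on a fraction at most $\zeta/16$ of the gates. If $\phi=1$, then (C5), $(4/b)^\nu=e$ and~\eqref{eq:eta} show that $Z>b/4$ on a fraction at most $e\av{Z^\nu}_0\le\zeta/16$. This proves the first claim.

Next, $|B_i|\le\gamma^m\eta(1+|y_i|)$, and (C4) gives $\av{|y_i|}_0\le1$. Hence $\av{|B_1|+|B_2|}_0\le4\gamma^m\eta\le\zeta\eta/8$. Finally,~\eqref{eq:value} and $Z\ge0$ give $|V+\eta-Z|\le|B_1|+|B_2|$. Together with (C1), this yields $|u_0|\le\zeta/2+\zeta/8$.
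\end{proof}

Call a behavior policy \emph{sharp} if, at every state, it takes action~1 with a probability in $[\beta_-,\beta_+]$ that equals $\beta_+$ when $Q(s,1)-Q(s,2)\ge b/2$ and $\beta_-$ when $Q(s,1)-Q(s,2)\le-b/2$. The $\varepsilon$-greedy policy is sharp.

\begin{lemma}\label{lem:many}
There are constants $c,\varsigma>0$ with the following property. Suppose that the action probabilities always lie within $\varsigma$ of those of a sharp policy. Then, for both phases and all large $n$,
\[
\Pb[\sigma\le e^{cN}]\le e^{-cN}.
\]
\end{lemma}
\begin{proof}
First assume that the policy is sharp. Say that a process $\Phi$ \emph{relaxes to} a constant $\ell'$ if $\Phi_0\le\ell'$ and, for some constant $g>0$,
\[
\Dr\Phi\le g(\ell'-\Phi)/N\quad\text{before time }\sigma.
\]
After splitting the absolute values, each of (C1)--(C5) has the form $\Phi<\ell''$. We show that each such $\Phi$ relaxes to some $\ell'<\ell''$. The requirement $\Phi_0\le\ell'$ follows from the choice of the initial table in every case, for large $n$.

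\emph{Condition (C2).} A relay takes action~1 with probability $\beta_+$, and its update is $x(s)\leftarrow(1-\alpha)x(s)+\alpha x(s')$. Hence
\[
\Dr u_j=\alpha\beta_+(u_{j-1}-u_j)/N.
\]
By (C2) for $j-1$, or by Lemma~\ref{lem:static} if $j=1$, the processes $\pm u_j$ relax to $(1+\frac{j-1}{m+1})\zeta$.

\emph{Condition (C3).} Given the layer of $s$, the states $s$ and $s'$ in this update are independent and uniform in their layers. Expanding the square gives
\[
\Dr v_j=\frac{\alpha(2-\alpha)\beta_+}{N}\bigl[(1-\vartheta)u_ju_{j-1}+\vartheta v_{j-1}-v_j\bigr].
\]
Since $|u_ju_{j-1}|\le4\zeta^2$, the process $v_j$ relaxes to $4H^2\eta^{-2}\vartheta^j+(4+\vartheta)\zeta^2$.

\emph{Condition (C4).} An update has the form $y_i\leftarrow(1-\alpha)y_i+\alpha t$. The target $t$ equals $x(s')$, except on a lucky transition, when it equals $\gamma x(s')+\phi\theta(1-\gamma)$. By (C3), $v_m,v_{m+1}\le6\zeta^2$. So at every gate, the conditional mean of $t^2$ is at most
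\[
6\zeta^2+2\eta(6\zeta^2+1)\le7\zeta^2.
\]
Convexity of the square now gives
\[
\Dr\av{y_i^2}_0\le\alpha\bigl(7\beta_+\zeta^2-\beta_-\av{y_i^2}_0\bigr)/N.
\]
Thus $\av{y_i^2}_0$ relaxes to $7\kappa\zeta^2$.

\emph{Condition (C5).} By~\eqref{eq:power},
\[
\Dr\av{Z^\nu}_0\le\bigl(\beta_+\eta-\beta_-\nu\alpha\av{Z^\nu}_0\bigr)/N.
\]
So $\av{Z^\nu}_0$ relaxes to $\kappa\eta/(\nu\alpha)$.

\emph{Condition (C1).} We have
\[
\Dr\av{Z}_0=\alpha\bigl(\eta\av{\beta}_0-\av{\beta Z}_0\bigr)/N.
\]
A regular gate has $\beta/\beta_+=1-\phi\theta$. By Lemma~\ref{lem:static},
\[
\bigl|\eta\av{\beta}_0/\beta_+-\eta-q_0\bigr|\le\zeta\eta/8.
\]
If $\beta\ne\beta_+$, then $\Gamma<b/2$, and~\eqref{eq:adv} gives $Z\le|B_1|+|B_2|$. Using Lemma~\ref{lem:static} again,
\[
0\le\av{Z}_0-\av{\beta Z}_0/\beta_+\le\zeta\eta/8.
\]
Therefore $\pm(\av{Z}_0-\eta-q_0)$ relax to $\zeta\eta/4$.

\emph{Conclusion.} Each $\Phi$ is an average over one layer of a quantity bounded by a constant, and one step changes only one state. Its increments are thus bounded by $J=C/n$ for a constant $C$. Apply Lemma~\ref{lem:drift} with
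\[
h=\frac{\ell''-\ell'}2,\quad \ell=\ell'+h,\quad \mu=\frac{gh}{2N},\quad \Sigma=J^2.
\]
Then $\lambda h$ is at least a positive constant times $N$. If $\sigma\le T$, one of a constant number of processes reaches its level $\ell''$ at time $\sigma$. Hence $\Pb[\sigma\le T]\le C'Te^{-c'N}$ for constants $C',c'>0$, and $c=c'/3$ gives the claim.

The value of $\mu$ above uses only half of the available drift. Changing the action probabilities by at most $\varsigma$ changes each drift by at most $2\varsigma J$. For a small enough constant $\varsigma$, this is at most $\mu$ for each of the processes, and the same application of Lemma~\ref{lem:drift} remains valid.
\end{proof}

\begin{theorem}[Exponentially long memory]\label{thm:many}
Fix $\alpha,\gamma,\varepsilon\in(0,1)$. There are $c,\delta,\tau_0>0$ and integers $m,n_0$, depending only on $(\alpha,\gamma,\varepsilon)$, with the following property. For every $n\ge n_0$, there are a two-action MDP with $N=(m+2)n$ states and a unique optimal policy, a set $L_0$ of $n$ states, and a table $Q_0'$ such that the statements below hold.

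Sample the states uniformly, and use either $\varepsilon$-greedy behavior or $\varepsilon$-softmax behavior with $0<\tau\le\tau_0$. Let $Q_k$ start from $Q^*$, and let $Q_k'$ start from $Q_0'$.
\begin{enumerate}
\item Under any coupling of the runs, with probability at least $1-2e^{-cN}$, all $k\le e^{cN}$ satisfy
\[
\|Q_k-Q_k'\|_\infty>\delta.
\]
On the same event and at the same times, the greedy action of $Q_k$ is optimal on at least $99\%$ of $L_0$, and that of $Q_k'$ is suboptimal on at least $99\%$ of $L_0$.
\item For all $k\le e^{cN}$, inequality~\eqref{eq:intro} holds and
\[
\min_{s,a}\bigl(\E Q_k'(s,a)-Q^*(s,a)\bigr)\le-\delta.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Take the rescaled ring MDP, with $Q_0'$ the initial table of phase~1. Because of the rescaling, temperature $\tau$ corresponds to $4H\tau$ in the original units. The $\varepsilon$-softmax probabilities are therefore within $\exp(-b/(8H\tau))$ of those of a sharp policy. So Lemma~\ref{lem:many} applies to both behavior policies if $\tau_0$ is small enough.

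With probability at least $1-2e^{-cN}$, both runs have $\sigma>e^{cN}$. On this event, Lemma~\ref{lem:static} gives the claims about greedy actions. Put $\delta:=\gamma\theta\eta/(16H)$. By (C2) and $\zeta\le\theta/8$, the rescaled average of the entries $(s,1)$ over $L_1$ is at least $-\delta$ in the first run and at most $-3\delta$ in the second. This proves the first part.

The rescaled entries are bounded by $1$, so the exceptional events change the expectations of these averages by $O(e^{-cN})$. Since $Q^*(s,1)=0$, the second part follows for large $n$.
\end{proof}

The second part shows that~\eqref{eq:lower}, the conclusion drawn from the lower comparison system, fails for exponentially many steps. It also shows that, at each such time, one of the two laws is at Wasserstein-1 distance at least $\delta/2$ from any proposed limit.

\begin{corollary}[Exact order]\label{cor:order}
Consider $\varepsilon$-greedy Q-learning with uniform $p$. Let $t_\delta(N)$ be the supremum, over two-action MDPs with at most $N$ states and pairs of initial tables satisfying Assumption~\ref{as:bounded}, of the infimum of $\E T_\delta$ over couplings. Fix $\alpha,\gamma\in(0,1)$. For all sufficiently small fixed $\delta>0$, as $N\to\infty$,
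\[
t_\delta(N)=\begin{cases}e^{\Theta(N)},&0<\varepsilon<1,\\ O(N\log N),&\varepsilon=1.\end{cases}
\]
The threshold for $\delta$ depends on $(\alpha,\gamma,\varepsilon)$, and the implied constants depend on $(\alpha,\gamma,\varepsilon,\delta)$.
\end{corollary}
\begin{proof}
Proposition~\ref{prop:meet} gives the upper bounds. Theorem~\ref{thm:many} with $n=\lfloor N/(m+2)\rfloor$ gives the lower bound.
\end{proof}

\subsection{Analysis with three states}

Theorem~\ref{thm:many} separates the two runs but does not compare their sup-norm errors. For that comparison we take $n=m=1$, and replace the average over many gates by an average over time.

The states are the gate $0$ and the relays $1$ and $2$. Fix $\gamma,\varepsilon\in(0,1)$, use $\varepsilon$-greedy behavior, and set
\begin{gather*}
p(1)=p(2)=\alpha,\qquad p(0)=p_0:=1-2\alpha,\\
\eta:=\alpha^{11/10},\qquad b:=\gamma^2\theta\eta/6,\qquad \chi:=b/8.
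\end{gather*}
In this subsection, $O(\cdot)$ and $o(\cdot)$ refer to $\alpha\to0$, and constants depend only on $(\gamma,\varepsilon)$.

Write $X:=V(1)$ and $Y:=V(2)$. For phase $\phi$, define
\[
x_*:=-\phi\,\frac{\gamma(\theta\eta+b)}{1-\gamma^3},\qquad G_*:=\gamma(1-\gamma)|x_*|.
\]
If $\phi=1$, then $G_*=\gamma^2(\theta\eta+b)/(1+\gamma+\gamma^2)\in[2b,\eta]$. The initial table is given by
\[
X=x_*,\quad Y=B_1=\gamma x_*,\quad B_2=\gamma^2x_*,\quad Z=(1-\phi)\eta.
\]
For $\phi=0$, this table is $Q^*$. Let $z:=3\alpha^{3/4}$, and let $\sigma$ now be the first time at which $|X-x_*|\ge\chi$ or $Z>z$.

\begin{lemma}\label{lem:gap}
For small $\alpha$, the following bounds hold before time $\sigma$:
\begin{gather*}
|Y-\gamma x_*|\le\gamma\chi,\qquad |B_2-\gamma^2x_*|\le\gamma^2\chi,\\
|B_1-\gamma x_*|\le\gamma\chi+\eta Z\le2\chi.
\end{gather*}
Moreover, $G:=B_2-B_1-b$ satisfies $G<0$ if $\phi=0$, and $b/2\le G\le\eta$ if $\phi=1$.
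\end{lemma}
\begin{proof}
The bounds on $Y$ and $B_2$ are preserved by convex combinations. The target of $B_1$ is within $\gamma\chi$ of $\gamma x_*$ on an ordinary transition, and within $\gamma\chi+G_*\le\gamma\chi+\eta$ on a lucky one. Induction with the recursion for $Z$ gives the first bound on $B_1$. The second holds because $\eta z\le\chi$ for small $\alpha$. It follows that $|G-(G_*-b)|\le3\chi$, which proves the last claim.
\end{proof}

\begin{lemma}\label{lem:three}
Let $T:=\exp(\alpha^{-1/4})$. For both phases and all small $\alpha$, $\Pb[\sigma\le T]\le2/T$.
\end{lemma}
\begin{proof}
\emph{Step 1: the bound on $Z$.} The lucky indicators at successive updates of $(0,1)$ are independent Bernoulli variables with mean $\eta$. Since $e^t-1\le2t$ on $[0,1]$, the value of $Z$ after any fixed number of these updates satisfies
\[
\E e^{Z/\alpha}\le\exp\Bigl(\frac\eta\alpha+2\eta\sum_{i\ge0}(1-\alpha)^i\Bigr)=e^{3\eta/\alpha}\le2.
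\]
By Markov's inequality and a union bound, $Z$ exceeds $z$ by time $T$ with probability at most $2(T+1)T^{-3}\le1/T$.

\emph{Step 2: the drift of $X$.} To average over the fast variable $Z$, define
\[
\Psi:=X-x_*+\frac{\alpha\gamma}{p_0}Z.
\]
The pair $(1,1)$ is sampled with probability $\alpha\beta_+$, and $\Dr Z=\alpha p_0\beta(\eta-Z)$. Hence
\begin{equation}
\frac{\Dr\Psi}{\alpha^2\beta_+}=\gamma V(0)-X+\gamma\frac{\beta}{\beta_+}(\eta-Z).\label{eq:psi}
\end{equation}
We evaluate the right side before time $\sigma$, using $\Gamma=Z-G$.

If $\phi=0$, action~1 is greedy at the gate. Then $\beta=\beta_+$ and $V(0)=-\eta+Z+B_1$, so the right side of~\eqref{eq:psi} equals $\gamma B_1-X$.

If $\phi=1$, then $V(0)=-\eta-b+B_2+(Z-G)^+$. By the definition of $x_*$, the right side of~\eqref{eq:psi} equals
\[
\gamma(B_2-\gamma^2x_*)-(X-x_*)+\gamma R,
\]
where
\[
R:=(Z-G)^++\frac\beta{\beta_+}(\eta-Z)-\frac\eta\kappa.
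\]
When action~2 is greedy, $Z\le G\le\eta$ and $R=-Z/\kappa$. When action~1 is greedy, $Z\ge G\ge b/2$ and $R=\theta\eta-G$. With $\nu:=1/\log(2/b)$, both cases give
\[
|R|\le\eta\min\{1,2Z/b\}\le\eta(2Z/b)^\nu\le3\eta Z^\nu.
\]
By Lemma~\ref{lem:gap}, in either phase,
\begin{equation}
\Bigl|\frac{\Dr\Psi}{\alpha^2\beta_+}+X-x_*\Bigr|\le\gamma^2\chi+\eta z+3\eta Z^\nu.\label{eq:psi2}
\end{equation}

\emph{Step 3: removing $Z^\nu$.} By~\eqref{eq:power} and $p_0\ge1/2$,
\[
\Dr Z^\nu\le\eta-\tfrac12\beta_-\nu\alpha Z^\nu.
\]
Define
\[
\omega:=6\kappa\alpha\eta/\nu,\qquad \Phi^\pm:=\pm\Psi+\omega Z^\nu.
\]
We have $\omega=O(\alpha^{21/10}\log(1/\alpha))=o(\alpha^2)$. The negative term in $\omega\Dr Z^\nu$ cancels the last term of~\eqref{eq:psi2}. Thus, before time $\sigma$,
\[
\Dr\Phi^\pm\le\alpha^2\beta_+\bigl[\mp(X-x_*)+\gamma^2\chi+o(\eta)\bigr].
\]
Also, $\Phi^\pm=\pm(X-x_*)+o(\eta)$ at all times up to and including $\sigma$.

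Take $\ell=\gamma\chi$ and $h=(1-\gamma)\chi/2$, which are constant multiples of $\eta$. For small $\alpha$, we have $\Phi_0^\pm\le\ell$. Whenever $\Phi^\pm>\ell$ before time $\sigma$, the drift is at most $-\mu$, where $\mu$ is a positive constant times $\alpha^2\eta$. If $|X-x_*|\ge\chi$ at time $\sigma$, then one of $\Phi^\pm$ is at least $\ell+h$ at that time.

\emph{Step 4: the increments.} Before time $\sigma$, both $|V(0)|$ and $|X|$ are $O(\alpha^{3/4})$. A step changes $\Phi^\pm$ in one of three ways.
\begin{itemize}
\item An update of $X$ has probability at most $\alpha$ and size $O(\alpha^{7/4})$.
\item A lucky update of $Z$ has probability at most $\eta$ and size $O(\alpha^2)$.
\item Any other update of $Z$ has size $O(\alpha^2z+\omega\alpha)=O(\alpha^{11/4})$.
\end{itemize}
So we can take $J=O(\alpha^{7/4})$ and $\Sigma=O(\alpha^{9/2})$ in Lemma~\ref{lem:drift}. Then $\lambda$ is at least a positive constant times $\alpha^{-7/5}$, and $\lambda h/2\ge c\alpha^{-3/10}$ for a constant $c>0$. The probability that $\sigma\le T$ and $|X-x_*|\ge\chi$ at time $\sigma$ is therefore at most
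\[
2T\exp(-c\alpha^{-3/10})\le1/T.
\]
Adding the bound from Step~1 gives the lemma.
\end{proof}

\begin{theorem}[Error separation]\label{thm:three}
Fix $\gamma,\varepsilon\in(0,1)$. For every $\alpha\le\alpha_0(\gamma,\varepsilon)$, there are an MDP with three states and two actions, a distribution $p$ with $\min_sp(s)=\alpha$, and a table $Q_0'$ such that $\varepsilon$-greedy Q-learning satisfies
\begin{align*}
\Err_k(Q^*)&\le3(1-\gamma)\,\alpha^{11/10},\\
\Err_k(Q_0')&\ge\frac{\gamma(1-\varepsilon)}{16}\,\alpha^{11/10}
\end{align*}
for all $k\le\exp(\alpha^{-1/4})$.
\end{theorem}
\begin{proof}
Let $Q_0'$ be the initial table of phase~1. Before time $\sigma$, the error of that run is at least
\[
|x_*|-\chi\ge\Bigl(\frac13-\frac1{48}\Bigr)\gamma\theta\eta H.
\]
By Lemma~\ref{lem:three}, its expected error is at least $\gamma\theta\eta H/4$ for $k\le T$.

Now consider phase~0. Before time $\sigma$ we have $\beta=\beta_+$, so
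\[
\E[Z_{k+1}\mid{\cal F}_k]=(1-\alpha p_0\beta_+)Z_k+\alpha p_0\beta_+\eta.
\]
Since $Z\ge0$, induction gives $\E[Z_k\mathbf 1\{k<\sigma\}]\le\eta$. By Lemma~\ref{lem:gap}, every main entry has error at most $Z+2\eta$ before time $\sigma$. For $k\le T$, the expected maximum error of the main entries is thus at most $3\eta+4H/T\le4\eta$.

Each remaining entry $(j,2)$, $j=1,2$, is sampled with probability $\alpha\beta_-$ regardless of the past. Its error then moves by the fraction $\alpha$ toward $\gamma V(j-1)$. By induction, its expected absolute error is also at most $4\eta$. The expected sup-norm error is therefore at most $12\eta$.

Dividing both estimates by $4H$ and using $\theta\ge1-\varepsilon$ gives the theorem.
\end{proof}

\begin{corollary}\label{cor:no}
Fix $\gamma,\varepsilon\in(0,1)$ and a constant $0\le K<\gamma(1-\varepsilon)H/48$. Let $C\ge1$ be bounded by a polynomial in $1/\alpha$ and $1/d_{\min}$. For all small $\alpha$, the inequality
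\[
\Err_k(Q_0)\le K\max_{j\le k}\Err_j(Q^*)+Ce^{-k/C}
\]
fails for $\varepsilon$-greedy Q-learning on some three-state MDP, for some $p$, $Q_0$ and $k$.
\end{corollary}
\begin{proof}
Use Theorem~\ref{thm:three}, where $d_{\min}=\alpha\varepsilon/2$, and take $k=\lfloor\exp(\alpha^{-1/4})\rfloor$. The left side exceeds the first term on the right by at least a positive constant times $\alpha^{11/10}$. The last term is $o(\alpha^{11/10})$.
\end{proof}

\begin{remark}
In both examples, every step satisfies
\[
\|\E[Q_{k+1}\mid{\cal F}_k]-Q^*\|_\infty\le\rho\|Q_k-Q^*\|_\infty.
\]
The noise-free switching system therefore converges to $Q^*$ under arbitrary switching. The second phase arises from the correlation between the noise and the sampling distribution, which a stability certificate for the noise-free system does not detect.
\end{remark}

\section{Comparative analysis}

\begin{table}[h!]
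\caption{Results on constant step-size tabular Q-learning}
\label{tab}
\begin{center}
{\scriptsize
\begin{tabular}{llll}
\hline
Work & Behavior & States & Conclusion\\
\hline
Lee~\cite{lee} & fixed & i.i.d. & floor plus geometric term\\
Zhang, Xie~\cite{zhangxie} & fixed & Markov & geometric forgetting, small $\alpha$\\
Nanda, Chen~\cite{nanda} & softmax & Markov & floor plus geometric term\\
Corollary~\ref{cor:order} & $\varepsilon$-greedy & i.i.d. & worst-case meeting time $e^{\Theta(N)}$\\
Theorem~\ref{thm:three} & $\varepsilon$-greedy & i.i.d. & error ratio $\Omega(H)$, small $\alpha$\\
\hline
\end{tabular}}
\end{center}
\end{table}

Table~\ref{tab} separates two properties: reaching a neighborhood of $Q^*$, and forgetting the initialization inside it. Under a fixed behavior policy, both occur on the time scale $H/(\alpha d_{\min})$, up to logarithms. Under $\varepsilon$-greedy behavior, the first still does, by Proposition~\ref{prop:floor}. The second can take time exponential in $1/d_{\min}$, by Theorem~\ref{thm:many}. The lower bound holds for every $\varepsilon\in(0,1)$ and over the whole step-size range of~\cite{lee}. It also holds for the Lipschitz policies of the form studied in~\cite{nanda}, at low temperature, so the discontinuity of the greedy rule is not its cause.

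The results have several limits. They are worst-case statements, and the constants $c$ and $\delta$ in Theorem~\ref{thm:many} are very small. Both phases lie within the floor of Proposition~\ref{prop:floor}, so no existing upper bound is contradicted. Theorem~\ref{thm:three} needs a small step-size and nonuniform sampling, and we do not claim that its exponent $1/4$ or its factor $H$ is optimal. We also do not determine which phase dominates as $k\to\infty$, or whether the stationary law is unique.

\section{Conclusion}

We have examined how far the final-iterate bound of~\cite{lee} extends to $\varepsilon$-greedy exploration with i.i.d.\ sampled states. A worst-case floor with a geometric transient remains valid. The floor cannot in general be replaced by the error of a run started at $Q^*$, even after multiplying that error by a factor below $\gamma(1-\varepsilon)/(48(1-\gamma))$. With uniform sampling and two actions, the worst-case time to couple two runs to within a small fixed distance is $e^{\Theta(N)}$ for all $\alpha,\gamma,\varepsilon\in(0,1)$. It remains to treat sampling along a single trajectory, and to find conditions on the MDP under which $\varepsilon$-greedy Q-learning forgets its initialization in polynomial time.

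\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:drift}]
For $|t|\le1$ we have $e^t\le1+t+t^2$. So if $k<\sigma$ and $\Phi_k>\ell$, then
\[
\E[e^{\lambda(\Phi_{k+1}-\Phi_k)}\mid{\cal F}_k]\le1-\lambda\mu+\lambda^2\Sigma\le1.
\]
Suppose that $\Phi_k\ge\ell+h$ for some $k\le\min\{\sigma,T\}$. Let $j-1$ be the last time before $k$ at which $\Phi\le\ell$. Then $1\le j\le T$, $\Phi_j\le\ell+J$, and $\Phi>\ell$ at the times $j,\ldots,k$.

For each fixed $j$, start $e^{\lambda\Phi}$ at time $j$, and stop it at time $\sigma$ or when $\Phi\le\ell$. This is a nonnegative supermartingale. If it starts at or below $e^{\lambda(\ell+J)}$, it reaches $e^{\lambda(\ell+h)}$ with probability at most $e^{-\lambda(h-J)}\le e^{-\lambda h/2}$. Sum over $j$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:floor}]
If $k>T$, condition on ${\cal F}_{k-T}$ and restart there. So we may assume $k\le T$. Define
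\[
\xi_k:=r_k+\gamma V_k(s_k')-({\cal T}Q_k)(s_k,a_k).
\]
Given ${\cal F}_k$ and $(s_k,a_k)$, this variable has mean zero and lies in an interval of length $2H$. Let $W_0=0$, and update the sampled entry by $W\leftarrow(1-\alpha)W+\alpha\xi_k$.

Every pair is sampled infinitely often. After $j$ visits to a pair, its entry of $W$ is a sum of martingale differences with the deterministic weights $\alpha(1-\alpha)^{j-i}$, $1\le i\le j$. The squares of these weights sum to at most $\alpha$. By Hoeffding's lemma, the entry is sub-Gaussian with variance proxy $\alpha H^2$. Let $W^*$ be its largest absolute value over all pairs and all $j\le T$. Then
\[
\E W^*\le H\sqrt{2\alpha\log(2MT)}.
\]

Put $F_k:=Q_k-Q^*-W_k$. At the sampled pair $i$,
\[
F_{k+1}(i)=(1-\alpha)F_k(i)+\alpha({\cal T}Q_k-Q^*)(i),
\]
and $\|{\cal T}Q_k-Q^*\|_\infty\le\gamma(\|F_k\|_\infty+W^*)$. Since $1+\gamma H=H$, the tables $x_k:=(|F_k|-\gamma HW^*)^+$ satisfy the hypothesis of Lemma~\ref{lem:sweep} pathwise up to time $T$. Hence
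\[
\|Q_k-Q^*\|_\infty\le HW^*+2H\Lambda_k.
\]
Taking expectations gives the proposition.
\end{proof}

\end{document}
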